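\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\cc}{\mathsf{c}}

\title{Efficient causal predictive inference under hidden confounding:\\ a classification of diagrams for discrete data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal predictive inference places the assumptions of a causal diagram on a sequence of predictive distributions and requires that sequence to be a martingale. We determine whether this can be done efficiently, for every acyclic diagram with hidden confounders and finite-valued observed variables. The assumptions imposed are the equality (nested Markov) constraints of the diagram. If they coincide with those of a diagram in which no two hidden confounders share a child, then a Bayesian predictive satisfies them at every step and is efficient at every positive distribution in the model. Its worst-case regret is at most $(d/2)\log n+O(1)$, where $d$ is the model dimension. For every other diagram, at almost every distribution in the model, no martingale satisfying the constraints has a posterior that converges with its second moments to the efficient normal limit, and none with updates of order $1/n$ is an efficient estimator. For these diagrams the constraints also force a strictly larger coefficient of $\log n$ in the worst-case regret, even without the martingale condition. A finite graphical test decides which case holds. The napkin diagram and a randomized trial on four variables both fail it.
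\end{abstract}

\section{Introduction}

Suppose that $Z_1,\dots,Z_n$ are independent records of treatments, covariates and outcomes, and that our causal assumptions are expressed by a diagram in which some common causes are hidden. Yiu, Fong, Walker and Holmes (2022) proposed to carry out causal inference by imputing further units from a sequence of one-step-ahead predictives $P_n,P_{n+1},\dots$. Their proposal has two requirements. Each predictive must itself obey the diagram, so that an identification formula can transport it to a target trial. The sequence must also be a martingale, so that imputation produces a posterior distribution. Their Theorem 2 reconciles the two requirements in a setting without hidden confounding, and their Section 2.4 suggests extending the framework to diagrams with hidden variables.

The requirements are in tension. The martingale condition makes each predictive an average of later ones, but the set of distributions obeying a diagram is rarely convex. For which diagrams can both be met while using the data efficiently?

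We answer this question for all acyclic diagrams whose observed variables take finitely many values. Obeying a diagram will mean satisfying all of its equality constraints, including those of Verma type. Call a diagram \emph{quasi-Markovian} if it can be drawn so that no two hidden confounders share a child. Theorem \ref{th:main} gives a dichotomy.
\begin{itemize}
\item If the diagram has the same constraints as a quasi-Markovian one, then a Bayesian predictive meets both requirements and is efficient at every positive distribution in the model.
\item Otherwise, at almost every distribution in the model, no rule meeting both requirements satisfies the efficient Bernstein--von Mises theorem with convergence of second moments. No such rule with updates of order $1/n$ is an efficient estimator. These statements cover non-exchangeable rules, so passing from Bayesian to martingale posteriors does not remove the obstruction.
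\end{itemize}
The same condition decides whether any predictives that obey the diagram, martingale or not, can attain the usual parametric regret $(d/2)\log n$ in the worst case.

The main work is Theorem \ref{th:class}, which identifies the diagrams whose models have zero mean curvature in the mixture geometry. The curvature involves an inverse information matrix, and showing that it is nonzero means ruling out cancellation in an arbitrary diagram. We construct distributions at which the relevant entries of this inverse are sums of terms of one sign, and then read a nonzero term off the graph.

\subsection{Related work}

Martingale posteriors were introduced by Fong, Holmes and Walker (2023), building on the conditionally identically distributed sequences of Berti, Pratelli and Rigo (2004). Recent work shows that they can be miscalibrated (Wang, Fong and Frazier, 2026) and can depend on the design used for imputation (Sun and Fong, 2026). The obstruction studied here is different. It belongs to the causal model and persists however the update is chosen.

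The positive half of our result rests on a classical idea. Independent priors on the factors of a graphical model remain independent after updating (Spiegelhalter and Lauritzen, 1990; Dawid and Lauritzen, 1993), and Yiu et al.\ (2022) use this in their Example 4. We apply it to the district factorization of Tian and Pearl (2002). The term quasi-Markovian follows Zaffalon, Antonucci and Caba\~nas (2020).

Our models are the nested Markov models of Richardson, Evans, Robins and Shpitser (2023). For discrete data, Evans and Richardson (2019) parametrized them. Evans (2018) computed their tangent space at the uniform distribution and proved that they capture all equality constraints of the hidden variable model. Efficiency theory under these constraints is the subject of Nabi, Guo and Liu (2026). One step of our graphical test resembles the replacement of bidirected by directed edges in Evans (2016).

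The closest analytic result is due to Komaki (1996), who showed that a Bayesian predictive leaves a parametric model in the direction of its mixture mean curvature. Gr\"unwald and de Rooij (2005) and Gr\"unwald and Kot{\l}owski (2010) showed, for one-parameter exponential families, that predicting from inside the model can increase regret. Our Proposition \ref{pr:neg} develops these ideas. We know of no earlier determination of the hidden variable models for which the curvature vanishes.

Section \ref{sec:frame} defines the models and the graphical test. Section \ref{sec:pred} states the results, and Section \ref{sec:ill} bounds the loss of efficiency in a randomized trial. Proofs are in the Appendix.

\section{Causal framework}\label{sec:frame}

\subsection{Set-up}

A \emph{diagram} $G$ is a graph on a finite set $V$ with directed and bidirected edges and no directed cycle. A bidirected edge represents a hidden common cause, and two vertices may be joined by edges of both kinds. Variable $v$ takes values in a finite set $\Z_v$ with at least two elements. A record takes values in $\Z=\prod_v\Z_v$, and distributions are regarded as vectors in $\mathbb{R}^{\Z}$.

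A nonempty set of vertices is \emph{connected} if the bidirected edges inside it connect it. The \emph{districts} of $R\subseteq V$ are its maximal connected subsets, and the districts of $G$ are those of $V$. Write $\fa(R)$ for the union of $R$ and its parents. Write $\sk(R)$ for the \emph{sinks} of $R$, namely its members with no child in $R$. A set is \emph{reachable} if it can be obtained from $V$ by repeatedly deleting a sink or passing to a district. A connected reachable set is \emph{intrinsic}.

The model $\M=\M(G)$ consists of the positive distributions $p$ for which there are functions $q_R$ of $z_{\fa(R)}$, indexed by the reachable sets, with $q_V=p$, $q_\emptyset=1$ and
\begin{equation}\label{eq:nested}
q_R=\prod_{S\text{ a district of }R}q_S,\qquad \sum_{z_h}q_R=q_{R\setminus\{h\}}\quad\text{for }h\in\sk(R).
\end{equation}
This is the recursive form of the nested Markov property. Causally, $q_R$ is the distribution of the variables in $R$ in a trial that sets all the others. The following facts are essentially due to Evans and Richardson (2019). We reprove them in the coordinates that we need.

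\begin{proposition}[Parametrization]\label{pr:par}
There are an open set $\Theta\subseteq\mathbb{R}^d$ and a polynomial bijection $\theta\mapsto p_\theta$ from $\Theta$ onto $\M$. Its inverse extends to a rational map $\vartheta$ that is smooth on all positive vectors. In particular, $\M$ is a closed $d$-dimensional submanifold of the open simplex.
\end{proposition}

``Almost every $p\in\M$'' will refer to Lebesgue measure on $\Theta$. Two diagrams on $V$ are \emph{equivalent} if they have the same model. A diagram is \emph{quasi-Markovian} if each of its districts is a bidirected clique, so that one hidden variable per district accounts for all of its bidirected edges.

\subsection{A graphical test}\label{sec:test}

For nonempty $R\subseteq V$ and a district $D$ of $G$, put
\[
[R]=\{A:\sk(R)\subseteq A\subseteq\fa(R)\},\qquad \A_D=\bigcup_{C\subseteq D\text{ connected}}[C].
\]
The sets in $\A_D$ index the interactions that $q_D$ leaves free. A subset of $D$ is \emph{ancestral} if it contains every parent in $D$ of each of its members. A nonempty ancestral set $R\subseteq D$ is \emph{defective} if $[R]\not\subseteq\A_D$. Such a set has at least two districts.

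Let $S$ be a district of a defective set $R$. A \emph{witness} for $S$ is a set $E\notin\A_D$ such that
\begin{equation}\label{eq:wit}
\sk(C)\setminus S\ \subseteq\ E\ \subseteq\ \fa(C)\qquad\text{for some connected }C\supsetneq S.
\end{equation}
Let $\partial S$ be the set of vertices outside $S$ that have a bidirected edge to $S$. To \emph{detach} $S$, draw an arrow from every vertex of $\fa(S)$ to every vertex of $\partial S$, make $\partial S$ a bidirected clique, and delete the bidirected edges between $S$ and $\partial S$.

\medskip
\noindent\textbf{The test.} While some district $D$ of the diagram is not a bidirected clique, proceed as follows.
\begin{enumerate}
\item If $D$ has no defective subset, make $D$ a bidirected clique.
\item Otherwise choose a maximal defective subset $R$. If some district of $R$ has no witness, detach it. If every district of $R$ has a witness, stop: the diagram \emph{fails}.
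\end{enumerate}
The diagram \emph{passes} if a quasi-Markovian diagram is reached. The test terminates, because each detachment increases the number of districts and a clique is never revisited. We will see that the steps preserve acyclicity and the model, and that the verdict does not depend on the choices made.

\begin{example}
Every diagram arising from at most one hidden variable is quasi-Markovian. This includes the front-door, instrumental variable and Verma diagrams, and the longitudinal diagram in Section 2.4 of Yiu et al.\ (2022).
\end{example}

\begin{example}\label{ex:trial}
The diagram $T\to Y_1\leftrightarrow X\leftrightarrow Y_2$ is not quasi-Markovian. Its only defective set is $\{Y_1,Y_2\}$, and $\{Y_2\}$ has no witness. Detaching it gives $T\to Y_1\leftrightarrow X\leftarrow Y_2$, so the diagram passes. If we add $T\to Y_2$ to the original diagram, then $\{T,X\}$ is a witness for both $\{Y_1\}$ and $\{Y_2\}$, and the diagram fails.
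\end{example}

\begin{example}[The napkin]
Take $X_1\to X_2\to T\to Y$ with $T\leftrightarrow X_1\leftrightarrow Y$. The only defective subset of $D=\{X_1,T,Y\}$ is $\{T,Y\}$, for which $\{X_2,Y\}\notin\A_D$. The set $\{X_1,X_2\}$ is a witness for $\{T\}$, with $C=\{X_1,T\}$, and for $\{Y\}$, with $C=D$. The diagram therefore fails, although the effect of $T$ on $Y$ is identified.
\end{example}

\section{Predictive causal inference}\label{sec:pred}

\subsection{The dichotomy}

A \emph{rule} assigns a distribution $P_k=P_k(\cdot\mid z_{1:k})$ on $\Z$ to every history $z_{1:k}$, $k\ge0$. The two requirements of causal predictive inference are as follows.

\begin{assumption}[Markov predictives]\label{as:markov}
Every $P_k$ belongs to $\M$ or to its closure.
\end{assumption}

\begin{assumption}[Martingale condition]\label{as:mart}
For every history, $\sum_zP_k(z\mid z_{1:k})P_{k+1}(\cdot\mid z_{1:k},z)=P_k(\cdot\mid z_{1:k})$.
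\end{assumption}

Under Assumption \ref{as:mart}, imputing $Z_{k+1}\sim P_k$ for $k\ge n$ makes $P_k$ converge to a limit $P_\infty$. Its law given $Z_{1:n}$ is the martingale posterior, and its mean is $P_n$.

At $p=p_\theta$, let $\dot p$ be the Jacobian of $\theta\mapsto p_\theta$, let $s(z)$ be the score, and let $I$ be the Fisher information. The efficient influence function for $p$ and its covariance are
\[
\varphi_p(z)=\dot p\,I^{-1}s(z),\qquad \Sigma_p=\dot p\,I^{-1}\dot p^{\top}.
\]
In the following definitions the observed data are independent draws from $p$.
\begin{itemize}
\item A rule has an \emph{efficient posterior at $p$} if $P_n\to p$ and the posterior law of $\sqrt n(P_\infty-P_n)$ converges to $N(0,\Sigma_p)$ in 2-Wasserstein distance, both in probability. Convergence in this distance means weak convergence together with convergence of second moments.
\item A rule is an \emph{efficient estimator at $p$} if $\sqrt n(P_n-p)=n^{-1/2}\sum_{i\le n}\varphi_p(Z_i)+o_P(1)$.
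\item A rule is \emph{stable at $p$} if there is a constant $c_0$ such that $\|P_{k+1}-P_k\|\le c_0/k$ whenever the empirical distribution of $z_{1:k}$ lies in some fixed neighbourhood of $p$.
\end{itemize}
The worst-case regret of a rule is
\[
\mathcal{R}_n=\max_{z_{1:n}}\Big\{\sup_{p\in\M}\sum_{i=1}^n\log p(z_i)-\sum_{i=1}^n\log P_{i-1}(z_i)\Big\}.
\]

\begin{theorem}[Dichotomy]\label{th:main}
Let $G$ be any diagram, with finite state spaces of size at least two.
\begin{itemize}
\item[(a)] Suppose that $G$ is equivalent to a quasi-Markovian diagram. Then there is a prior on $\M$ whose predictive rule satisfies Assumptions \ref{as:markov} and \ref{as:mart}. At every $p\in\M$ this rule is stable, is an efficient estimator and has an efficient posterior. Moreover, $\mathcal{R}_n\le(d/2)\log n+O(1)$.
\item[(b)] Suppose that $G$ is not equivalent to a quasi-Markovian diagram. Then there are a closed null set $\mathcal{N}\subset\M$ and a constant $\kappa>0$, not depending on the rule, such that:
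\begin{itemize}
\item[(i)] no rule satisfying Assumptions \ref{as:markov} and \ref{as:mart} has an efficient posterior at any $p\in\M\setminus\mathcal{N}$;
\item[(ii)] no such rule is both stable and an efficient estimator at any $p\in\M\setminus\mathcal{N}$;
\item[(iii)] every rule satisfying Assumption \ref{as:markov} has $\mathcal{R}_n\ge(d/2+\kappa)\log n-O(1)$.
\end{itemize}
\end{itemize}
Case (a) holds if and only if $G$ passes the test of Section \ref{sec:test}.
\end{theorem}

In particular, the case depends only on the graph and not on the state spaces. The theorem follows from the next three results.

\subsection{Predictive specification for quasi-Markovian diagrams}

When a district $D$ is a bidirected clique, its factor $q_D$ is an affine function of a parameter $\theta_D$ ranging over a bounded open polytope. Give these parameters independent priors with densities
\begin{equation}\label{eq:prior}
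\pi_D(\theta_D)\ \propto\ \det\Big\{\sum_{z\in\Z}\frac{\nabla q_D(z)\nabla q_D(z)^{\top}}{q_D(z)}\Big\}^{1/2}.
\end{equation}

\begin{proposition}\label{pr:pos}
For a quasi-Markovian diagram, the prior (\ref{eq:prior}) is proper and its predictive rule has all the properties in Theorem \ref{th:main}(a).
\end{proposition}

This rule also behaves well under transport. Every identified interventional distribution is a sum of products of factors $q_S$ over disjoint intrinsic sets with no bidirected edges between them (Richardson et al., 2023). In a quasi-Markovian diagram such a product has at most one factor from each district, and that factor is affine in $\theta_D$. Applying the identification formula to $P_k$ therefore gives exactly the posterior mean of the target trial distribution. This remark concerns diagrams that are themselves quasi-Markovian, since equivalent diagrams may disagree about interventions.

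\subsection{The curvature obstruction}

Define
\[
\Delta(p)=\sum_{i,j}(I^{-1})_{ij}\,\frac{\partial^2p_\theta}{\partial\theta_i\,\partial\theta_j}.
\]
A change of parametrization alters $\Delta(p)$ only by a tangent vector of $\M$. Its normal part is the mixture mean curvature of the model. We say that $\M$ is \emph{minimal at $p$} if $\Delta(p)$ is tangent to $\M$.

\begin{proposition}\label{pr:neg}
Suppose that $\M$ is not minimal at $p$. Then no rule satisfying Assumptions \ref{as:markov} and \ref{as:mart} has an efficient posterior at $p$, and none is both stable and an efficient estimator at $p$. The regret bound in Theorem \ref{th:main}(b)(iii) also holds.
\end{proposition}

The reason is that a distribution on $\M$ with the efficient covariance has its mean displaced from the model by about $\Delta(p)/(2n)$. Assumptions \ref{as:markov} and \ref{as:mart} allow no displacement, so the covariance itself must change at leading order.

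\begin{theorem}[Classification]\label{th:class}
For any diagram $G$ and any finite state spaces of size at least two, the following are equivalent:
\begin{itemize}
\item[(i)] $G$ is equivalent to a quasi-Markovian diagram;
\item[(ii)] $\M(G)$ is minimal at every point;
\item[(iii)] $G$ passes the test of Section \ref{sec:test}, for some (equivalently, every) sequence of choices.
\end{itemize}
\end{theorem}

\section{Illustration}\label{sec:ill}

Consider the failing diagram of Example \ref{ex:trial}. It describes a trial with a randomized treatment $T$, a baseline measurement $X$ and two outcomes, each of which shares its own hidden cause with $X$. The constraints are that $T$ is independent of $X$, and that $Y_1$ is independent of $Y_2$ given $T$. Let all four variables take the values $\pm1$, and let
\[
p(t,x,y_1,y_2)=\{1+\rho x(y_1+y_2)\}/16,\qquad 0<|\rho|<1/2.
\]
We estimate the two treated means $\psi_j=E(Y_j\mid T=1)$.

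The unadjusted sample means have influence functions $(1+T)Y_j$, which are uncorrelated and have variance 2. The influence functions of the constraints span the same space as $TX$, $Y_1Y_2$ and $TY_1Y_2$, and these three are orthonormal under $p$. Projecting them out gives the efficient influence functions $(1+T)Y_j-\rho TX$, with covariance matrix
\[
\begin{pmatrix}2-\rho^2&-\rho^2\\-\rho^2&2-\rho^2\end{pmatrix}.
\]
Covariate adjustment lowers both variances. It also correlates the two estimators, because both correct for the same chance imbalance in $X$.

Now take any rule satisfying Assumptions \ref{as:markov} and \ref{as:mart} that is calibrated at $p$. By this we mean that $P_n$ is a regular estimator with some limit law $N(0,\Sigma)$, and that the posterior of $\sqrt n(P_\infty-P_n)$ has the same 2-Wasserstein limit. Apply identity (\ref{eq:trace}) of the Appendix to
\[
g(r)=r(T=1)\operatorname{cov}_r(Y_1,Y_2\mid T=1),
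\]
whose Hessian form at $p$ is $-d\psi_1\,d\psi_2$. It shows that the two estimators must be asymptotically uncorrelated. By the convolution theorem (van der Vaart, 1998, Chapter 8), their covariance matrix exceeds the efficient one by a positive semidefinite matrix. That matrix has off-diagonal entry $\rho^2$, so its trace is at least $2\rho^2$. The two asymptotic variances therefore sum to at least 4, the value for the unadjusted means. Measured by total variance, the whole gain from covariate adjustment is lost.

\section{Discussion}

For finite-valued data, the equality constraints of a diagram can be placed on martingale predictives at no cost, in the senses of Theorem \ref{th:main}, exactly when the diagram is equivalent to a quasi-Markovian one. In that case ordinary Bayesian updating suffices. For a diagram that fails the test, an analyst can recover efficiency by imposing the constraints on $P_\infty$ alone, as a smooth prior on $\M$ does. The predictives then violate the diagram, and the causal assumptions are no longer statements about them.

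Our results do not cover continuous variables or inequality constraints. Parts (i) and (ii) of Theorem \ref{th:main}(b) use convergence of second moments and stability respectively, and we make no claim about the weak limits of unstable rules. Part (iii) needs neither condition. We have not determined the smallest achievable loss for a general failing diagram, or whether the test can be run in polynomial time.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berti, P., Pratelli, L. and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. \emph{Ann. Probab.} 32.

Cover, T. M. and Ordentlich, E. (1996). Universal portfolios with side information. \emph{IEEE Trans. Inform. Theory} 42.

Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann. Statist.} 21.

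Evans, R. J. (2016). Graphs for margins of Bayesian networks. \emph{Scand. J. Statist.} 43.

Evans, R. J. (2018). Margins of discrete Bayesian networks. \emph{Ann. Statist.} 46.

Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. \emph{Bernoulli} 25.

Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. \emph{J. R. Stat. Soc. B} 85.

Gr\"unwald, P. and de Rooij, S. (2005). Asymptotic log-loss of prequential maximum likelihood codes. \emph{Conference on Learning Theory}.

Gr\"unwald, P. and Kot{\l}owski, W. (2010). Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. \emph{IEEE International Symposium on Information Theory}.

Komaki, F. (1996). On asymptotic properties of predictive distributions. \emph{Biometrika} 83.

Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

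Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. \emph{Ann. Statist.} 51.

Spiegelhalter, D. J. and Lauritzen, S. L. (1990). Sequential updating of conditional probabilities on directed graphical structures. \emph{Networks} 20.

Sun, W. and Fong, E. (2026). On the design distribution for predictive Bayesian regression. arXiv:2606.14544.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. \emph{Uncertainty in Artificial Intelligence}.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.

Yiu, A., Fong, E., Walker, S. and Holmes, C. (2022). Causal predictive inference and target trial emulation. arXiv:2207.12479.

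Zaffalon, M., Antonucci, A. and Caba\~nas, R. (2020). Structural causal models are (solvable by) credal networks. \emph{Probabilistic Graphical Models}.
\par\endgroup

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{pr:par}}\label{ap:par}

In this subsection we also allow a diagram to have \emph{inputs}. These are extra vertices, outside $V$, that have only outgoing arrows and are never summed over. The model (\ref{eq:nested}) then consists of conditional distributions given the inputs. Fix a topological order. If $A\in[C]$, then $A$ and $C$ have the same last vertex. Let $\A$ be the union of $[C]$ over connected $C\subseteq V$.

\begin{lemma}\label{le:hull}
Each $A\in\A$ belongs to $[S]$ for exactly one intrinsic set $S$, called its \emph{hull}. The hull contains every connected $C$ with $A\in[C]$.
\end{lemma}

\begin{proof}
Let $A\in[C]$ with $C$ connected. Starting from $V$, pass to the district containing $C$, or delete a sink outside $C$, until neither operation changes the set. The result is an intrinsic $S\supseteq C$ with $\sk(S)\subseteq\sk(C)$, so $A\in[S]$.

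Now let $S$ be any intrinsic set with $A\in[S]$. The sets $S$ and $C$ share their last vertex, so $S\cup C$ is connected. A sink of $S\cup C$ lies in $A\subseteq\fa(S)$ and has no child in $S$, so it lies in $S$. Consider a sequence of operations leading from $V$ to $S$. By induction, each intermediate set contains $S\cup C$: passing to the district containing $S$ keeps $S\cup C$, and a deleted sink lies outside $S$ and hence outside $S\cup C$. Thus $C\subseteq S$, which also gives uniqueness.
\end{proof}

We next choose a basis with a positivity property. Label $\Z_v$ as $\{0,\dots,m\}$ and define a distribution $\mu_v$ by $\mu_v(\{0,\dots,j\})=3^{j-m}$. Put $\chi_{v,0}=1$. For $1\le j\le m$, let $\chi_{v,j}$ be the positive multiple of $2\cdot1\{z_v<j\}-1\{z_v=j\}$ with unit norm in $L^2(\mu_v)$. It has mean zero and positive third moment. For $1\le j<k$, the function $\chi_{v,k}$ is a positive constant on the support of $\chi_{v,j}$. Hence these functions form an orthonormal basis, and every product of three of them has nonnegative mean.

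Let $\mu=\bigotimes_v\mu_v$ and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. For a multi-index $\gamma$ put $\chi_\gamma=\prod_v\chi_{v,\gamma_v}$. The \emph{support} of $\gamma$ is $\{v:\gamma_v\ne0\}$. We identify a set of vertices with the multi-index equal to its indicator. Then
\begin{equation}\label{eq:triple}
\langle\chi_\eta,\chi_\gamma\chi_\delta\rangle\ge0\ \text{ for all }\eta,\gamma,\delta,\qquad
\langle\chi_E,\chi_A\chi_B\rangle>0\ \text{ if }A\triangle B\subseteq E\subseteq A\cup B.
\end{equation}
Here and in Section \ref{ap:class} we work with densities relative to $\mu$. That is, we divide $q_R$ by $\prod_{v\in R}\mu_v$, and the sum in (\ref{eq:nested}) becomes an integral against $\mu_h$. This fixed rescaling does not affect minimality.

Call $\gamma$ \emph{free} if its support is in $\A$, and call the hull of that support the hull of $\gamma$. Two sets are \emph{separated} if they are disjoint and no bidirected edge joins them. Write $\gamma\perp\delta$ if $\gamma$ and $\delta$ are free with separated hulls. Take one parameter $\theta_\gamma$ for each free $\gamma$, and define, for intrinsic $S$ and arbitrary $R\subseteq V$,
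\begin{equation}\label{eq:Q}
f_S=\sum_{\gamma\text{ with hull }S}\theta_\gamma\chi_\gamma,\qquad
Q_R=\sum_{\mathcal{S}}\prod_{S\in\mathcal{S}}f_S.
\end{equation}
The last sum is over all families $\mathcal{S}$ of pairwise separated intrinsic sets contained in $R$, including the empty family. By Lemma \ref{le:hull}, $f_S$ ranges over all functions of $z_{\fa(S)}$ that integrate to zero in each sink of $S$.

The function $Q_R$ depends only on $z_{\fa(R)}$ and factorizes over the districts of $R$. Integrating over a sink $h$ of $R$ removes the families that cover $h$ and leaves the others unchanged. So the $Q_R$ satisfy (\ref{eq:nested}) for all $R$. Put $p_\theta=Q_V$ and $\Theta=\{\theta:Q_V>0\}$. Then $p_\theta\in\M$ for $\theta\in\Theta$.

Conversely, suppose that $(q_R)$ satisfies (\ref{eq:nested}). We choose the $f_S$ so that $Q_R=q_R$ for all reachable $R$, by induction on $|R|$. If $R$ is not connected, this follows from factorization. If it is connected, let $f_R$ be $q_R$ minus the other terms of $Q_R$. Its integral over a sink $h$ is $q_{R\setminus\{h\}}-Q_{R\setminus\{h\}}=0$, as required.

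Finally, write $R_{\le v}$ and $R_{<v}$ for initial segments of a reachable set $R$. If $q_R>0$, integrating out its vertices in reverse order shows that each district $S$ of $R$ satisfies
\begin{equation}\label{eq:tian}
q_S=\prod_{v\in S}q_{R_{\le v}}\big/q_{R_{<v}}.
\end{equation}
By induction, every $q_R$ is positive and is determined by $p$. Fixing one sequence of operations for each reachable set expresses $q_R$, and hence $\theta$, by rational formulas that are defined for all positive $p$. This gives $\vartheta$, and $\M=\{p>0:p_{\vartheta(p)}=p\}$. \qed

\medskip
We record two consequences for later use.

\begin{lemma}\label{le:add}
If $G^+$ is a diagram obtained from $G$ by adding edges, then $\M(G)\subseteq\M(G^+)$. If the two diagrams have the same family $\A$, then the models are equal.
\end{lemma}

\begin{proof}
The functions $Q_R$ of $G$ also satisfy (\ref{eq:nested}) for $G^+$, which gives the inclusion. If the families agree, then so do the dimensions, and $\M(G)$ contains an open subset of $\M(G^+)$. The rational identity $p_{\vartheta(p)}=p$ defining $\M(G)$ therefore holds on an open set of parameters of $G^+$, and hence for all of them.
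\end{proof}

For a district $D$ of a diagram without inputs, let $G[D]$ keep only the edges with an arrowhead in $D$ and treat all other vertices as inputs. Write $\K_D$ for its model. Lemma \ref{le:hull} describes the hull of $A$ as the largest connected $C$ with $A\in[C]$, so the intrinsic sets of $G[D]$ are those of $G$ that lie in $D$. Hence
\begin{equation}\label{eq:product}
\K_D=\{Q_D(\theta_D):Q_D(\theta_D)>0\},\qquad \M=\Big\{\prod_Dq_D:\ q_D\in\K_D\Big\},
\end{equation}
where $\theta_D$ collects the parameters with support in $\A_D$. By (\ref{eq:tian}), $q_D$ is the product over $v\in D$ of the conditional densities of $z_v$ given its predecessors. Scores of the conditional densities of different vertices are orthogonal, so the Fisher information is block diagonal over districts.

\subsection{Proof of Proposition \ref{pr:pos}}

No two nonempty subsets of a bidirected clique are separated. By (\ref{eq:Q}), $q_D$ is therefore an injective affine function of $\theta_D$. Its values lie in $(0,1]$, so $\theta_D$ ranges over a bounded open polytope. Let $d_D$ be its dimension, put $a_z=\nabla q_D(z)$, and let $J(\theta_D)$ be the matrix in (\ref{eq:prior}). By the Cauchy--Binet formula,
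\[
\det J^{1/2}\le\sum_{Y\subseteq\Z,\ |Y|=d_D}\big|\det(a_z)_{z\in Y}\big|\prod_{z\in Y}q_D(z)^{-1/2}.
\]
Each nonzero term is integrable, as we see by using $(q_D(z))_{z\in Y}$ as coordinates. So the prior is proper.

The likelihood factorizes over districts, so the $\theta_D$ remain independent under the posterior. Since $p_\theta$ is affine in each of them, $P_k=p_{\bar\theta_k}\in\M$, where $\bar\theta_k$ is the posterior mean. This is Assumption \ref{as:markov}. Assumption \ref{as:mart} holds for every Bayesian predictive, and the martingale posterior is the ordinary posterior of $p_\theta$.

\emph{Efficiency and stability.} Fix $p\in\M$ and let the empirical distribution $r$ lie in a small neighbourhood of $p$. The function $\theta\mapsto\sum_zr(z)\log p_\theta(z)$ is strongly concave on $\Theta$, uniformly in $r$. Its maximizer $\hat\theta$ is a smooth function of $r$ and lies near $\vartheta(p)$. With $k$ observations, the likelihood ratio of $\hat\theta+h/\sqrt k$ to $\hat\theta$ is at most $e^{-c\|h\|^2}$, and it tends to $\exp(-h^{\top}Ih/2)$ as $k\to\infty$ and $r\to p$.

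The prior is integrable, and it is positive and continuous near $\vartheta(p)$. Parameters outside a fixed neighbourhood of $\hat\theta$ therefore make an exponentially small contribution. By dominated convergence the posterior of $h$ converges to $N(0,I^{-1})$ with all moments, and its moments are bounded uniformly in $r$. A Taylor expansion shows that the posterior is efficient and that $P_n=p_{\hat\theta}+o_P(n^{-1/2})$, so $P_n$ is an efficient estimator. Stability follows from
\[
P_{k+1}(\cdot\mid z_{1:k},z)-P_k=\operatorname{cov}\{p_\theta,\,p_\theta(z)\mid z_{1:k}\}/P_k(z)=O(1/k).
\]

\emph{Regret.} The bound is of the kind proved for the simplex by Cover and Ordentlich (1996). Both the marginal likelihood and the maximized likelihood factorize, so it suffices to treat one district. Let $n_z$ be the cell counts, $N=|\Z|$ and $\ell(\theta_D)=\sum_zn_z\log q_D(z)$. Let $\tilde\theta$ be the interior maximizer of $\sum_z(n_z+1)\log q_D(z)$, with factor $\tilde q$. Put $u_z=q_D(z)/\tilde q(z)-1>-1$. Stationarity gives $\sum_z(n_z+1)u_z=0$ for every $\theta_D$. Consequently
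\[
\ell(\theta_D)-\ell(\tilde\theta)\le\sum_zn_zu_z=-\sum_zu_z\le N.
\]
Taking $\theta_D=0$ in the identity $\sum_z(n_z+1)(1+u_z)=n+N$ also gives $(n_z+1)/\tilde q(z)\le Cn$.

Consider the ellipsoid $\sum_z(n_z+1)u_z^2\le1/4$. On it $|u_z|\le1/2$, so it lies in the polytope and $J(\theta_D)\succeq\frac23J(\tilde\theta)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, it also satisfies
\[
\ell(\theta_D)\ge\ell(\tilde\theta)-1/4-N\log(3/2).
\]
The matrix defining the ellipsoid is $\sum_z(n_z+1)a_za_z^{\top}/\tilde q(z)^2\preceq CnJ(\tilde\theta)$, so its prior probability is at least $cn^{-d_D/2}$. The marginal likelihood is thus at least $c'n^{-d_D/2}\sup e^{\ell}$, uniformly in the counts. Multiplying over districts completes the proof. \qed

\subsection{Proof of Proposition \ref{pr:neg}}

Choose $\nu\in\mathbb{R}^{\Z}$ with $\nu^{\top}\dot p=0$ and $\nu^{\top}\Delta(p)>0$. The entries of $\Delta(p)$ and of each column of $\dot p$ sum to zero, so after subtracting a constant we may assume that $\nu^{\top}p=0$. The function $g(r)=\nu^{\top}(r-p_{\vartheta(r)})$ vanishes on $\M$ and has gradient $\nu$ at $p$. Differentiating $g(p_\theta)=0$ twice gives
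\begin{equation}\label{eq:nonzero}
\tr\{\nabla^2g(p)\Sigma_p\}=-\nu^{\top}\Delta(p)\ne0.
\end{equation}
After multiplication by a smooth cutoff around $p$, the function $g$ has bounded derivatives and vanishes on the closure of $\M$.

\emph{The posterior.} Under the two assumptions, $g(P_\infty)=g(P_n)=0$, and $\xi=\sqrt n(P_\infty-P_n)$ has posterior mean zero. Taylor's formula gives
\[
0=E\Big\{\int_0^1(1-t)\,\xi^{\top}\nabla^2g(P_n+t\xi/\sqrt n)\,\xi\,dt\ \Big|\ Z_{1:n}\Big\}.
\]
If $P_n\to p$ and the posterior of $\xi$ tends to $N(0,\Sigma)$ in 2-Wasserstein distance, we may pass to the limit and obtain
\begin{equation}\label{eq:trace}
\tr\{\nabla^2g(p)\Sigma\}=0.
\end{equation}
This argument applies to any smooth $g$ that vanishes on $\M$ near $p$. By (\ref{eq:nonzero}), $\Sigma\ne\Sigma_p$.

\emph{The estimator.} Suppose that the rule is stable and an efficient estimator at $p$. Then
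\[
W_k=k(P_k-p)-\sum_{i\le k}\varphi_p(Z_i)=o_P(\sqrt k).
\]
Fix a small $\varepsilon>0$, put $m=\lfloor\varepsilon n\rfloor$, and consider $n\le k\le n+m$. Freeze the rule if the empirical distribution leaves the neighbourhood in the definition of stability during this period. This preserves both assumptions and changes the rule with probability tending to zero. We may therefore assume that $U_k=k(P_{k+1}-P_k)$ is bounded by $c_0$.

Write $e_k=\|P_k-p\|$, and let $E_k$ denote expectation under $p$ given $Z_{1:k}$. Constants below do not depend on $\varepsilon$. Assumption \ref{as:mart} gives $\|E_kU_k\|\le Ce_k$. Expanding $g(P_{k+1})-g(P_k)=0$ and averaging under $P_k$ gives
\[
E_k\{U_k^{\top}\nabla^2g(p)U_k\}=O(e_k+1/k).
\]
By (\ref{eq:nonzero}), the same quadratic form in $\varphi_p(Z_{k+1})$ has a fixed nonzero mean. Hence the bounded martingale differences $\xi_k=U_k-E_kU_k-\varphi_p(Z_{k+1})$ satisfy $E_k\|\xi_k\|^2\ge c>0$ whenever $e_k$ and $1/k$ are small.

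Choose $C_0$ so that the event $e_n\le C_0/\sqrt n$ has probability at least $1/2$ for large $n$, and condition on $Z_{1:n}$ in this event. Then $e_k\le e_n+c_0\varepsilon$ is small throughout the period. The recursion $E_ke_{k+1}^2\le(1+C/k)e_k^2+C/k^2$ gives $E_ne_k^2\le C/n$. Now
\[
W_{n+m}-W_n=\sum_{k=n}^{n+m-1}\xi_k+\sum_{k=n}^{n+m-1}(E_kU_k+P_{k+1}-p).
\]
The norm of the first sum has second moment at least $cm$ and fourth moment at most $Cm^2$. By the Paley--Zygmund inequality it exceeds $c'\sqrt{\varepsilon n}$ with probability at least $c'$. The norm of the second sum has mean at most $C\varepsilon\sqrt n$, so it exceeds $c'\sqrt{\varepsilon n}/2$ with probability at most $C'\sqrt\varepsilon$. For small fixed $\varepsilon$, this contradicts $W_{n+m}-W_n=o_P(\sqrt n)$.

\emph{Regret.} The function $\Phi(r)=\sup_{p'\in\M}\sum_zr(z)\log p'(z)$ is convex on the simplex. For $r$ near $p$ the supremum is attained near $p$. By the implicit function theorem the maximizer is unique and $\Phi$ is smooth there. Let $s_r(z)$ be the score at the maximizer, and let $H_r$ be minus the Hessian of $\sum_zr(z)\log p_\theta(z)$ at that point. With $\delta_z$ the point mass at $z$, implicit differentiation gives
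\[
b(r):=\sum_zr(z)(\delta_z-r)^{\top}\nabla^2\Phi(r)(\delta_z-r)=\sum_zr(z)s_r(z)^{\top}H_r^{-1}s_r(z).
\]
For $r(z)=p(z)\{1+t\nu(z)\}$ and small $t$, the maximizer is still $p$, and
\[
\sum_zr(z)s(z)s(z)^{\top}=H_r+t\sum_z\nu(z)\nabla^2p_\theta(z).
\]
Thus $b(r)=d+t\,\nu^{\top}\Delta(p)+O(t^2)$. So there are $\kappa>0$ and a closed ball in the simplex, with rational centre $r_*$, on which $\Phi$ is smooth and $b\ge d+4\kappa$.

Start with a sequence of length $k_0$ whose empirical distribution is $r_*$. Continue it as a P\'olya urn, drawing $Z_{k+1}$ from the current empirical distribution $r_k$. Assumption \ref{as:markov} gives $\sum_zr_k(z)\log P_k(z)\le\Phi(r_k)$. The conditional expected increase in regret at this step is therefore at least
\[
(k+1)\big[E\{\Phi(r_{k+1})\mid r_k\}-\Phi(r_k)\big].
\]
This is always nonnegative by Jensen's inequality. When $r_k$ is in the ball, it equals $b(r_k)/\{2(k+1)\}+O(k^{-2})$. By Doob's maximal inequality, the martingale $r_k$ stays in the ball forever with probability $1-O(1/k_0)$. The regret at time $k_0$ is at least $-k_0\log|\Z|$. For large fixed $k_0$, the expected regret is thus at least $(d/2+\kappa)\log n-O(1)$, and so is the worst-case regret. \qed

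\subsection{Proof of Theorem \ref{th:class}}\label{ap:class}

For a quasi-Markovian diagram, $I$ is block diagonal over districts and $p_\theta$ is affine in each block. Hence $\Delta=0$, and (i) implies (ii). We will show that the steps of the test preserve the model, so that any passing run gives (i). We will then show that any failing run contradicts (ii). Together these prove the theorem.

Fix a district $D$. For $J\subseteq V$, let $\an(J)$ be the smallest ancestral subset of $D$ containing $J\cap D$. Put
\[
\A_D^*=\{J\ne\emptyset:J\subseteq\fa(\an(J))\}.
\]
This family is closed under unions. Each of its members $J$ belongs to $[\an(J)]$. If $J\in[C]$ for any nonempty $C\subseteq D$, then $\an(J)=\an(C)$ and $J\in\A_D^*$.

\begin{lemma}\label{le:moves}
Each step of the test produces an acyclic diagram with the same model.
\end{lemma}

\begin{proof}
Only edges with an arrowhead in $D$ are changed. By (\ref{eq:product}), it suffices to check acyclicity and that $\K_D$ is unchanged.

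If $D$ has no defective subset, then $\A_D=\A_D^*$. Making $D$ a clique leaves $\A_D$ unchanged, and Lemma \ref{le:add} applies.

Suppose that $S$ is a district of a defective set $R$ and has no witness. Let $G^+$ be the result of the edge additions in the detachment, and $G'$ the result after the deletions. The set $\partial S$ is disjoint from the ancestral set $R$, and every new arrow starts in $R$ or at an input. So $G^+[D]$ is acyclic.

Let $C\subseteq D$ be connected in $G^+$. If $C$ avoids $\partial S$, then it is connected in all three graphs and $[C]$ is the same in each. If $C$ meets $\partial S$, then $C\cup S$ is connected in $G$ and
\[
[C]_{G^+}=\{E:\sk_G(C\cup S)\setminus S\subseteq E\subseteq\fa_G(C\cup S)\}.
\]
These sets belong to $\A_D(G)$, because $S$ has no witness. The display depends only on $C\cup S$, so it also equals $[C\setminus S]_{G'}$. The set $C\setminus S$ is connected in $G'$ because $\partial S$ is a clique. Hence $\A_D$ is the same in the three graphs. Applying Lemma \ref{le:add} to $G[D]\subseteq G^+[D]$ and to $G'[D]\subseteq G^+[D]$ shows that $\K_D$ is also the same.

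It remains to exclude a directed cycle of $G^+$ that passes through another district. Suppose that $G^+[D]$ has a directed path from an input $w$ to $v\in D$. By Lemma \ref{le:add}, $\K_D$ contains a Markov chain along this path under which the law of $z_v$ depends on $z_w$. But in the model of $G[D]$, that law depends only on inputs that are ancestors of $v$. So $w$ is an ancestor of $v$ in $G$. Replacing each passage through $D$ in this way would turn a cycle of $G^+$ into a closed directed walk in $G$, which is impossible.
\end{proof}

Regard $\K_D$ as a family of densities relative to $\mu$. It is then the submodel of $\M$ in which the parameters of all other districts are zero. Let $\Delta_D$ be the analogue of $\Delta$ for this family.

\begin{lemma}\label{le:district}
If $\M$ is minimal at $p\in\K_D$, then so is $\K_D$.
\end{lemma}

\begin{proof}
Under every member of $\K_D$, each $z_v$ with $v\notin D$ has law $\mu_v$ given its predecessors. At $p$, the score of a parameter $\theta_\gamma$ of another district is $\chi_\gamma$, and the last vertex of its support lies outside $D$. Two such scores are orthogonal unless they have the same last vertex. In that case their hulls intersect, and the corresponding second derivative of $p_\theta$ vanishes. The blocks of the other districts thus contribute nothing, and $\Delta(p)=\Delta_D(p)$.

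If this vector is tangent to $\M$, it equals $u+p\psi$, where $u$ is tangent to $\K_D$ and $\psi$ is a linear combination of these $\chi_\gamma$. The function $\psi$ is orthogonal in $L^2(\mu)$ to every member of $\K_D$, and so to $u$ and $\Delta_D(p)$. Hence $\langle\psi,p\psi\rangle=0$ and $\psi=0$.
\end{proof}

Suppose now that the test stops at the district $D$ and the maximal defective set $R$. By the last two lemmas, it suffices to find a point at which $\K_D$ is not minimal. We work in $G[D]$, so that ``free'' now means having support in $\A_D$. Define
\[
\U=\{J\in\A_D^*:\ \an(J)\text{ is contained in no defective set}\}.
\]
Then $\U\subseteq\A_D$, and every member of $\U$ meets $D\setminus R$. We shall use the following consequence of (\ref{eq:nested}). If $R'\subseteq D$ is ancestral and the support of $\delta$ avoids $D\setminus R'$, then
\begin{equation}\label{eq:margin}
\langle\chi_\delta,Q_D\rangle=\langle\chi_\delta,Q_{R'}\rangle.
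\end{equation}

\begin{lemma}\label{le:shift}
Let $\Lambda$ be the span of the $\chi_\gamma$ with support in $\U$. Then $Q_D(\theta_D)+u\in\K_D$ for all sufficiently small $\theta_D$ and $u\in\Lambda$.
\end{lemma}

\begin{proof}
Let $\theta_\U$ denote the parameters with support in $\U$. Take $\delta$ with support $J\notin\U$, and apply (\ref{eq:margin}) with $R'=\an(J)$. If $J\notin\A_D^*$, the coefficient $\langle\chi_\delta,Q_D\rangle$ is constant. Otherwise it depends only on parameters whose hulls lie in $\an(J)$, which is contained in a defective set. In neither case does it depend on $\theta_\U$. The component of $Q_D$ in $\Lambda$ has identity Jacobian with respect to $\theta_\U$ at zero. By the implicit function theorem, we can therefore add any small $u\in\Lambda$ by changing $\theta_\U$ alone.
\end{proof}

The next lemma is the only place where the witnesses are used.

\begin{lemma}\label{le:path}
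There are $A,A',B\in\A_D$ and $E_0\notin\A_D$ with the following properties.
\begin{itemize}
\item[(a)] The hulls of $A$ and $A'$ are separated subsets of $R$, and $A\triangle A'\subseteq E_0\subseteq A\cup A'$.
\item[(b)] The set $B$ meets $D\setminus R$, and its hull contains the hull of $A'$.
\item[(c)] There is a sequence $A=J_0,J_1,\dots,J_m=A'$, with $m\ge2$ and $J_1,\dots,J_{m-1}\notin\A_D$, in which every union $J_{i-1}\cup J_i$ belongs to $\U$, except that the last may instead equal $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a district of $R$ \emph{central} if it is contained in every maximal defective set. List the districts of $R$ as $S_1,\dots,S_r$, with the central ones last. Let $j\ge2$ be the first index for which there is a set
\[
E_0\in[S_1\cup\dots\cup S_j]\setminus\A_D.
\]
Put $U=S_1\cup\dots\cup S_{j-1}$ and $O=\fa(U)\cap\fa(S_j)$, and define
\[
A=\{E_0\cap\fa(U)\}\cup O,\qquad A'=\{E_0\cap\fa(S_j)\}\cup O.
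\]
A sink of $U$ is either a sink of $U\cup S_j$, and so lies in $E_0$, or a parent of $S_j$, and so lies in $O$. Thus $A\in[U]\subseteq\A_D$, and likewise $A'\in[S_j]$. The set $S_j$ is intrinsic, so it is the hull of $A'$. The hull of $A$ is a connected subset of $\an(A)\subseteq R$ that contains the last vertex of $U$, so it lies in $U$. Since $A\cap A'=O$, we have (a).

For each $i$, take a witness $E_i$ for $S_i$, with connected set $C_i$ as in (\ref{eq:wit}). As $S_i$ is a district of $R$, we have $C_i\not\subseteq R$. As $R$ is ancestral, some sink of $C_i$ lies outside $R$. So $E_i$ meets $D\setminus R$. Also $\an(S_i\cup E_i)\supseteq C_i$ and $E_i\subseteq\fa(C_i)$. It follows that
\begin{equation}\label{eq:absorb}
J\in\A_D^*\ \text{ and }\ \an(J)\supseteq S_i\quad\Longrightarrow\quad J\cup E_i\in\A_D^*\ \text{ and }\ \an(J\cup E_i)\not\subseteq R.
\end{equation}
Put $B=A'\cup E_j$. Then $B\in[C_j]$, and Lemma \ref{le:hull} gives (b).

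For each maximal defective set $R'$, choose $F_{R'}\in[R']\setminus\A_D$. Then $F_{R'}\in\A_D^*$ and $\an(F_{R'})=R'$. We prove (c) in two cases.

Suppose first that $S_j$ is not central. Then neither is $S_1$. Choose maximal defective sets $R'\not\supseteq S_1$ and $R''\not\supseteq S_j$. Both differ from $R$. Use the sequence
\[
A,\ F_{R'},\ F_R,\ F_{R''},\ A'.
\]
Each consecutive union lies in $\A_D^*$, and its ancestral closure strictly contains a maximal defective set. It therefore belongs to $\U$.

Suppose instead that $S_j$ is central. Then so are all the districts of $R$ outside $U$, and $R$ is the only maximal defective set containing $U$. Hence
\begin{equation}\label{eq:upper}
J\in\A_D^*,\quad U\subseteq\an(J),\quad\an(J)\not\subseteq R\qquad\Longrightarrow\qquad J\in\U.
\end{equation}
If $A\cup E_j\in\A_D$, use the sequence $A,E_j,A'$. Its first union is in $\U$ by (\ref{eq:upper}), and its second is $B$. If $A\cup E_j\notin\A_D$, use
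\[
A,\ E_1,\ F_R,\ A\cup E_j,\ A'.
\]
The four unions are $A\cup E_1$, $F_R\cup E_1$, $(F_R\cup A)\cup E_j$ and $(A\cup A')\cup E_j$. Each belongs to $\U$ by (\ref{eq:absorb}) and (\ref{eq:upper}).
\end{proof}

We now compute the curvature. For small $t>0$, put
\[
\tau=t\chi_B+t\sum_{J\in\U}\chi_J,\qquad p=1-\tau.
\]
By Lemma \ref{le:shift}, the map $\theta_D\mapsto Q_D(\theta_D)-t\sum_{J\in\U}\chi_J$ is a local parametrization of $\K_D$. It takes the value $p$ when $\theta_B=-t$ and all other parameters are zero. All derivatives below are taken in this parametrization at this point. By (\ref{eq:Q}),
\[
\partial_\gamma p=\chi_\gamma-t\,1\{\gamma\perp B\}\chi_B\chi_\gamma.
\]

Represent operators on $L^2(\mu)$ as matrices in the basis $(\chi_\gamma)$. Write $\ff$ for the set of free indices and $\cc$ for the set of all others. Inequalities between matrices are entrywise. Let $M$ be multiplication by $\tau$, and define $L$ by
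\[
L\chi_\gamma=t\,1\{\gamma\perp B\}\chi_B\chi_\gamma\quad(\gamma\in\ff),\qquad L\chi_\eta=0\quad(\eta\in\cc).
\]
By (\ref{eq:triple}), $0\le L\le M$, and both matrices are $O(t)$. The Fisher information $I_{\gamma\delta}=\langle\partial_\gamma p,\partial_\delta p/p\rangle$ is the $\ff\ff$ block of $\Gamma^{-1}$, where $\Gamma$ is the symmetric matrix
\[
\Gamma=(\Id-L)^{-1}(\Id-M)(\Id-L^{\top})^{-1}=(\Id-L^{\top})^{-1}-K
\]
and
\[
K=(\Id-L)^{-1}(M-L)(\Id-L^{\top})^{-1}\ \ge\ M-L\ \ge\ 0.
\]
The first inequality follows by expanding the inverses as geometric series. The columns of $L$ indexed by $\cc$ vanish, so the rows of $(\Id-L^{\top})^{-1}$ indexed by $\cc$ are those of the identity. Thus $\Gamma_{\cc\cc}=\Id-K_{\cc\cc}$ and $\Gamma_{\cc\ff}=-K_{\cc\ff}$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
I^{-1}=\Gamma_{\ff\ff}-\sum_{k\ge0}(K_{\cc\ff})^{\top}(K_{\cc\cc})^kK_{\cc\ff},
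\end{equation}
and every matrix in the sum is nonnegative.

Let $\delta$ be any index whose support avoids $D\setminus R$. The polynomial $Q_R$ does not involve $\theta_B$, by Lemma \ref{le:path}(b), so all of its parameters are zero at our point. From (\ref{eq:margin}),
\begin{equation}\label{eq:dual}
\langle\chi_\delta,\partial_\gamma p\rangle=1\{\delta=\gamma\}\qquad(\gamma\in\ff).
\end{equation}
Hence row $\delta$ of $L$ is zero. For two distinct indices $\delta,\delta'$ of this kind we get
\[
\Gamma_{\delta\delta'}=-\langle\tau,\chi_\delta\chi_{\delta'}\rangle=0,
\]
because every set appearing in $\tau$ meets $D\setminus R$. By (\ref{eq:schur}), $(I^{-1})_{\delta\delta'}\le0$ for all distinct free $\delta,\delta'$ with hulls in $R$.

The inequality is strict for the pair $A,A'$. Indeed, if $J\cup J'\in\U$, then (\ref{eq:triple}) gives
\[
(M-L)_{JJ'}\ge t\langle\chi_{J\cup J'},\chi_J\chi_{J'}\rangle>0.
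\]
If $J\cup A'=B$, then $(M-L)_{JA'}=M_{JA'}>0$, since $L\chi_{A'}=0$ by Lemma \ref{le:path}(b). The sequence in Lemma \ref{le:path}(c) therefore gives a positive contribution to the $(A,A')$ entry of the term $k=m-2$ in (\ref{eq:schur}). Thus $(I^{-1})_{AA'}<0$.

Finally, $E_0$ is not free and avoids $D\setminus R$. By (\ref{eq:dual}), $\chi_{E_0}$ is orthogonal to the tangent space of $\K_D$ at $p$. On the other hand, (\ref{eq:margin}) and (\ref{eq:Q}) give
\[
\langle\chi_{E_0},\Delta_D(p)\rangle=\sum_{\substack{\delta\perp\delta'\\ \text{with hulls in }R}}(I^{-1})_{\delta\delta'}\,\langle\chi_{E_0},\chi_\delta\chi_{\delta'}\rangle.
\]
Every term is nonpositive. The term with $(\delta,\delta')=(A,A')$ is strictly negative, by (\ref{eq:triple}) and Lemma \ref{le:path}(a). So $\Delta_D(p)$ is not tangent to $\K_D$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{th:main}}

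All the properties in the theorem depend on $G$ only through $\M(G)$. Part (a) is therefore Proposition \ref{pr:pos}, applied to an equivalent quasi-Markovian diagram.

For (b), let $\mathcal{N}$ be the set of points at which $\M$ is minimal. It is the zero set of
\[
\theta\mapsto\{\Id-\dot p(\dot p^{\top}\dot p)^{-1}\dot p^{\top}\}\,\Delta(p_\theta),
\]
a rational map that is continuous on $\Theta$. By Theorem \ref{th:class} this map is not identically zero, so $\mathcal{N}$ is closed and null. Proposition \ref{pr:neg} now gives (i)--(iii). The statement about the test is part of Theorem \ref{th:class}. \qed

\end{document}
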